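\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\trace}{\operatorname{tr}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{A short proof of consistency for low rank ARMAX graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The components of a low rank process are tied together by a deterministic relation, which in practice has to be estimated from noisy data.
The main theorem of Cao and Li (arXiv:2501.09616) asserts that the maximum likelihood estimate of this relation is strongly consistent.
We show that the theorem cannot be proved as printed: its criterion treats correlated residuals as independent, and the minimizer is inconsistent whenever the true model has an autoregressive part.
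We then prove the theorem for the exact Gaussian likelihood, with the same hypotheses, the same unbounded parameter set and the same almost sure conclusion.
The proof rests on one recursion for the fitting error and one rank bound for its Hankel matrix.
It needs no compactness or stability assumption and no limit of the likelihood function.
An example with two outputs exhibits the bias of the printed criterion explicitly.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In many large interconnected systems, a few signals determine all the others.
A stationary process $y(t)$ of this kind has a rank deficient spectral density.
It splits into a full rank part $y_l(t)$ and a remainder $y_m(t)=H(z)y_l(t)$, and without noise $H(z)$ can be recovered by least squares \cite{CPL23}.

Cao and Li \cite{CL25} considered noisy measurements.
They wrote the relation as an ARMAX model whose autoregressive and moving-average polynomials coincide, characterized its identifiability, and proposed a criterion $J_N$ as its negative log-likelihood.
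Their main result \cite[Theorem 5]{CL25} states that, for an identifiable model and true data of $y_l$, the maximum likelihood estimate converges almost surely (a.s.) to the true parameter.

Consistency of Gaussian likelihood estimates is a classical subject.
Scalar systems with white output noise were treated by Aoki and Yue \cite{AY70}, and vector ARMA and ARMAX models in \cite{DH76,RC79,HDD80}.
The argument in \cite{CL25} follows Hannan, Dunsmuir and Deistler \cite{HDD80}: it covers a manifold of systems by coordinate charts and quotes the necessary limits and lower bounds for the likelihood.
The other standard route proves uniform convergence of the criterion on a compact set of stable predictors \cite{Ljung78,Ljung99}; for recent results on networks see \cite{HMA25,MHA26}.
Both routes have to control the filter $A(z^{-1})^{-1}$ uniformly in the unknown polynomial $A$.
The role of stability bounds in a related problem is examined in \cite{HS99}.

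In this paper we first show that $J_N$ is not the likelihood of the model, and that \emph{the theorem as printed in \cite{CL25} is false}.
The minimizer of $J_N$ is consistent if and only if the true $A$ is the identity (Theorem~\ref{thm:printed}).
We then prove the consistency statement for the exact likelihood (Theorem~\ref{thm:main}).
Correcting the criterion is the only change made to the statement.

That the exact likelihood is consistent is to be expected from the works above, most of which allow more general noise models.
Our contribution is a short proof in which no signal is ever filtered by $A^{-1}$.
The fitted output minus the true output obeys a recursion of bounded order driven by $y_l$.
No solution of such a recursion can correlate with white noise, so the fitting error is small.
The same recursion then shows that the parameter error is small.
The only probabilistic input is the convergence of sample covariances at fixed lags.

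The ingredients have earlier sources.
That a Hankel matrix of outputs has low rank once the inputs are projected out is the basis of subspace identification \cite{MDVV89,VD92}.
Comparing a least squares fit with the truth, and bounding the cross term by rank times spectral norm, is standard in reduced rank regression \cite{BSW11}.
Solutions of unknown recursions without input have been estimated by low rank matrix methods \cite{AASS18}, and at nearly optimal rates by adaptive filters \cite{Ost24}.
We have not seen these ideas combined into a consistency proof for the present estimate.

The paper is organized as follows.
Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:problem} describes the model.
In Section~\ref{sec:ARMAX}, subsection~\ref{subsec:ident} treats identifiability, subsection~\ref{subsec:ML} compares the two criteria, and subsection~\ref{subsec:conv} contains the consistency proof.
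Section~\ref{sec:example} gives a counterexample to the printed theorem, and Section~\ref{sec:conclu} concludes.

\section{Notations and Preliminaries}\label{sec:notation}

{\bf For matrices.}
We write $X'$ for the transpose, $\Vert X\Vert_2$ for the spectral norm, $\Vert X\Vert_F$ for the Frobenius norm, and $\langle X,Y\rangle=\trace(XY')$.
The singular value decomposition of $Y$ and the Cauchy--Schwarz inequality give
\begin{align}\label{eq:rankineq}
 |\langle X,Y\rangle|\le \sqrt{\rank Y}\,\Vert X\Vert_2\Vert Y\Vert_F .
\end{align}

{\bf For sequences.}
The Euclidean norm of a vector is $|\cdot|$.
For scalar or vector sequences on $t=1,\dots,N$, put $\langle u,v\rangle=\sum_{t=1}^N u(t)'v(t)$ and $\Vert u\Vert^2=\langle u,u\rangle$.
The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ along a fixed sample path.

{\bf For polynomials.}
The operator $z^{-1}$ is the unit delay.
A square polynomial matrix in $z^{-1}$ is monic if its constant term is $I$.
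For a polynomial matrix $\beta=\sum_k\beta_kz^{-k}$, put $\Vert\beta\Vert_F^2=\sum_k\Vert\beta_k\Vert_F^2$.
The argument $z^{-1}$ is usually omitted.

\section{Problem description}\label{sec:problem}

\subsection{Low rank ARMAX graphical model}

The setting is that of \cite{CL25}.
The process $y=[y_m',y_l']'$ is zero-mean, stationary and Gaussian, and has a spectral density.
Its parts have dimensions $m$ and $l$, and the spectral density of $y_l$ is positive definite.
The noise $e_m(t)$ is i.i.d.\ $N(0,\sigma^2I)$ with $\sigma>0$, and is independent of $y$.
The data are $y_l(t)$ and $\zeta_m(t)$ for $t=1,\dots,N$, where
\begin{align}\label{eq:model}
 \zeta_m(t)=y_m(t)+e_m(t),\qquad A^\circ y_m(t)=B^\circ y_l(t).
\end{align}
Eliminating $y_m$ gives the ARMAX form $A^\circ\zeta_m=B^\circ y_l+A^\circ e_m$.

A candidate model is a pair
\begin{align}\label{eq:AB}
 A=I+\sum_{k=1}^qA_kz^{-k},\qquad B=\sum_{k=0}^rB_kz^{-k},
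\end{align}
with parameter $\Theta=[A_1,\dots,A_q,B_0,\dots,B_r]$.
It is \emph{feasible} if every $A_k$ is diagonal and every $B_k$ vanishes outside a given edge set.
The feasible parameters form a linear space $\Fcal$, which contains the true parameter $\Theta^\circ$.
We put $p=\max\{q,r\}$.

Two treatments of the initial values will be covered together.
In the \emph{stationary case}, \eqref{eq:model} holds for all integers $t$.
In the \emph{case at rest}, also used in \cite{CL25}, all signals are set to zero for $t\le0$ and \eqref{eq:model} generates $y_m(t)$ for $t\ge1$.

\subsection{Sample covariances}

Let $\xi=[y_l',e_m']'$ and $R_k=\E[y_l(t+k)y_l(t)']$.
By the ergodic theorem (Appendix~\ref{apdx}), a.s.\ for every $k\ge0$,
\begin{align}\label{eq:cov}
 \frac1N\sum_{t=1}^N\xi(t+k)\xi(t)'\to
 \begin{bmatrix}R_k&0\\0&\sigma^2\delta_{k0}I\end{bmatrix}.
\end{align}
Every finite block Toeplitz matrix $[R_{i-j}]$ is positive definite, because the spectral density of $y_l$ is.
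The consistency proof uses no other property of $y_l$ and $e_m$.
It therefore also covers stationary martingale difference noise, as explained in Appendix~\ref{apdx}.

\section{Low rank graphical ARMAX estimation}\label{sec:ARMAX}

\subsection{Identifiability}\label{subsec:ident}

As in \cite{CL25}, the system is \emph{identifiable} if $(A^\circ,B^\circ)$ is the only pair \eqref{eq:AB} with $A^{-1}B=(A^\circ)^{-1}B^\circ$.
For $\Theta\in\Fcal$ define
\begin{align}\label{eq:beta}
\begin{split}
 \beta_\Theta&:=A^\circ B-AB^\circ\\
 &\phantom{:}=A^\circ(B-B^\circ)-(A-A^\circ)B^\circ ,
\end{split}
\end{align}
which is linear in $\Theta-\Theta^\circ$.
Diagonal matrices commute, so $\beta_\Theta=0$ means $A^{-1}B=(A^\circ)^{-1}B^\circ$.
For an identifiable system the linear map is therefore injective, and there is $c_0>0$ with
\begin{align}\label{eq:inj}
 \Vert\beta_\Theta\Vert_F\ge c_0\Vert\Theta-\Theta^\circ\Vert_F,\qquad\Theta\in\Fcal .
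\end{align}

Identifiability enters the consistency proof only through \eqref{eq:inj}.
For completeness we also give a brief proof of the test in \cite[Theorem 2]{CL25}, a form of Hannan's condition \cite{Hannan71}.

\begin{thm}[Identifiability]\label{thm:ident}
The system is identifiable if and only if $A^\circ,B^\circ$ are left coprime and $\rank[A_q^\circ,B_r^\circ]=m$, where $A^\circ_0=I$.
\end{thm}

\begin{proof}
Use the variable $w=z^{-1}$.
Left coprimeness means that $[A^\circ(w),B^\circ(w)]$ has rank $m$ for all $w\in\Cbb$ \cite[Section 6.3]{Kailath}.

Identifiability fails exactly when there is a rational row $f\ne0$ with $f(0)=0$ such that $fA^\circ$ and $fB^\circ$ are polynomials of degrees at most $q$ and $r$.
Indeed, given a second pair $(A,B)$, take a nonzero row of $A(A^\circ)^{-1}-I$.
Conversely, given $f$, we may assume it has real coefficients by passing to its real or imaginary part.
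Adding $f[A^\circ,B^\circ]$ to the first row of $[A^\circ,B^\circ]$ then gives a second pair.

Such an $f$ is not constant, so it has a pole.
Its leading Laurent coefficient there annihilates $[A^\circ(w_0),B^\circ(w_0)]$ if the pole is $w_0\in\Cbb$, and $[A_q^\circ,B_r^\circ]$ if the pole is $\infty$.
Conversely, let a row $\eta\neq0$ annihilate one of these matrices.
In the first case $w_0\ne0$, as $A^\circ(0)=I$, and we take $f=\eta w/(w-w_0)$.
In the second case we take $f=\eta w$.
\end{proof}

\subsection{Maximum likelihood estimation}\label{subsec:ML}

Call $v=(v(1),\dots,v(N))$ a \emph{response} of $\Theta\in\Fcal$ if
\begin{align}\label{eq:response}
 Av(t)=By_l(t),\qquad p<t\le N .
\end{align}
Let $\Mcal_N$ be the set of such pairs $(\Theta,v)$.
In the stationary case the values $v(1),\dots,v(p)$ are unknown parameters.
In the case at rest, membership of $\Mcal_N$ also requires \eqref{eq:response} for $1\le t\le p$, with zero initial values.
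In both cases $\Mcal_N$ is closed and contains $(\Theta^\circ,y_m)$.

Under the candidate $(\Theta,v)$, and given $y_l$, the vectors $\zeta_m(t)$ are independent $N(v(t),\sigma^2I)$.
Hence the {\bf maximum likelihood estimate} solves
\begin{align}\label{eq:ML}
 \min_{(\Theta,v)\in\Mcal_N}\Vert\zeta_m-v\Vert^2 .
\end{align}

The estimate in \cite{CL25} instead minimizes over $\Fcal$ the function
\begin{align}\label{eq:JN}
 J_N(\Theta)=\log\det\Gamma+\frac1N\sum_{t=1}^Nx(t)'\Gamma^{-1}x(t),
\end{align}
where $x=A\zeta_m-By_l$ and $\Gamma=\sigma^2(I+\sum_{k=1}^qA_kA_k')$.
To compare the two, take the case at rest and stack the $N$ samples.
Then $x=T(\zeta_m-v)$, where $T$ is the unit lower triangular block Toeplitz matrix of $A$.
Under the candidate model, $x$ has covariance $\Sigma=\sigma^2TT'$, and
\begin{align}\nonumber
 \log\det\Sigma+x'\Sigma^{-1}x=mN\log\sigma^2+\sigma^{-2}\Vert\zeta_m-v\Vert^2 .
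\end{align}
So the joint density of the residuals also leads to \eqref{eq:ML}.
Criterion \eqref{eq:JN} results from replacing $\Sigma$ by $I_N\otimes\Gamma$.
This makes the determinant depend on $A$, with the following effect.

\begin{thm}[The printed criterion]\label{thm:printed}
Let the system be identifiable, and either stationary or at rest with $A^\circ$ stable.
The following hold a.s.
\begin{itemize}
\item[(a)] If $A^\circ\ne I$, a fixed neighborhood of $\Theta^\circ$ contains no stationary point of $J_N$ on $\Fcal$ for all large $N$.
In particular, minimizers of $J_N$ do not converge to $\Theta^\circ$.
\item[(b)] If $A^\circ=I$, or if the term $\log\det\Gamma$ is deleted from \eqref{eq:JN}, every sequence of minimizers converges to $\Theta^\circ$.
\end{itemize}
\end{thm}

\begin{proof}
A geometrically decaying transient does not affect limits of sample covariances, so consider the stationary case.
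Let $\varphi(t)$ stack $y_m(t-1),\dots,y_m(t-q)$ and $-y_l(t),\dots,-y_l(t-r)$, and let $M=\E[\varphi(t)\varphi(t)']$.
By \eqref{eq:model},
\begin{align}\nonumber
 x(t)=(\Theta-\Theta^\circ)\varphi(t)+Ae_m(t),
\end{align}
and the two terms are independent.
Let $\theta_j$ be row $j$ of $\Theta-\Theta^\circ$ and $g_j=1+\sum_{k=1}^q[A_k]_{jj}^2$, so that $\Gamma=\sigma^2\diag(g_1,\dots,g_m)$.
The ergodic theorem gives
\begin{align}\label{eq:Jexp}
\begin{split}
 J_N={}&m(1+\log\sigma^2)\\
 &+\sum_{j=1}^m\left[\log g_j+\frac{\theta_jM\theta_j'+h_{Nj}(\theta_j)}{\sigma^2g_j}\right],
\end{split}
\end{align}
where $h_{Nj}$ is a polynomial of degree at most two whose coefficients tend to zero a.s.

(a) Let $J$ be \eqref{eq:Jexp} without the terms $h_{Nj}$.
Then $\nabla J_N\to\nabla J$ uniformly on bounded subsets of $\Fcal$.
At $\Theta^\circ$ all $\theta_j$ vanish, so
\begin{align}\nonumber
 \frac{\partial J}{\partial[A_k]_{jj}}(\Theta^\circ)=\frac{2[A_k^\circ]_{jj}}{g_j(\Theta^\circ)} .
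\end{align}
This is nonzero for some $j,k$, and (a) follows by continuity of $\nabla J$.

(b) Each bracket in \eqref{eq:Jexp} is minimized separately, and the logarithm is now absent or smallest at $\theta_j=0$.
Comparing a minimizer with $\theta_j=0$ gives $\theta_jM\theta_j'\le o(1)(1+|\theta_j|^2)$.
It remains to check that this form is positive definite on feasible rows.
If it vanishes, row $j$ of $Ay_m-By_l$ is zero.
Applying $A^\circ$ shows that row $j$ of $\beta_\Theta y_l$ is zero, hence so is row $j$ of $\beta_\Theta$.
Now \eqref{eq:inj}, with the other rows at their true values, gives $\theta_j=0$.
\end{proof}

Equation \eqref{eq:Jexp} also locates the gap in the proof of \cite[Theorem 5]{CL25}.
There the infimum of the limiting criterion is taken to be $\log\det\Gamma(\Theta^\circ)+m$, its value at the truth.
However, only the limit of the second term of \eqref{eq:JN} is minimized at $\Theta^\circ$.
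That term alone is the normalized equation error of the Koopmans--Levin method, whose consistency is known \cite{Levin64,AY70,Regalia94,PPB10}.

\subsection{Convergence analysis}\label{subsec:conv}

We now prove consistency of \eqref{eq:ML}.
Theorems~\ref{thm:ident} and~\ref{thm:printed} are not used.
Fix a sample path on which \eqref{eq:cov} holds; the rest of the argument is deterministic.

\begin{lem}\label{lem:noise}
Fix $n\ge0$ and a scalar component $e$ of $e_m$.
There are numbers $\varepsilon_N\to0$ such that
\begin{align}\label{eq:noise}
 |\langle e,d\rangle|\le\varepsilon_N\sqrt N\,\Vert d\Vert
\end{align}
for every $d\in\Rbb^N$ that satisfies some recursion
\begin{align}\label{eq:rec}
 a(z^{-1})d(t)=b(z^{-1})y_l(t),\qquad n<t\le N,
\end{align}
with $a$ scalar and monic and with $a,b$ of degree at most $n$.
\end{lem}

\begin{proof}
Fix $L>n$ and let $N\ge 2L$.
Let $D$ be the Hankel matrix with rows $[d(i),\dots,d(i+N-L)]$, $i=1,\dots,L$.
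Form $E$ from $e$ and $U$ from $y_l$ in the same way, and let $\Pi$ be the orthogonal projector onto the row space of $U$.

By \eqref{eq:rec}, each row of $D$ after the $n$-th is a linear combination of earlier rows of $D$ and rows of $U$.
Thus $D(I-\Pi)$ has rank at most $n$, and \eqref{eq:rankineq} gives
\begin{align}\label{eq:split}
\begin{split}
 |\langle E,D\rangle|&\le|\langle E\Pi,D\rangle|+|\langle E,D(I-\Pi)\rangle|\\
 &\le\left(\Vert E\Pi\Vert_F+\sqrt n\,\Vert E\Vert_2\right)\Vert D\Vert_F .
\end{split}
\end{align}
By \eqref{eq:cov}, $EE'/N\to\sigma^2I$, $EU'/N\to0$, and $UU'/N$ has a positive definite limit.
Hence $\Vert E\Vert_2=(\sigma+o(1))\sqrt N$ and
\begin{align}\nonumber
 \Vert E\Pi\Vert_F^2=\trace\left(EU'(UU')^{-1}UE'\right)=o(N).
\end{align}

Each time index occurs at most $L$ times in $D$, and exactly $L$ times unless it is among the first or last $L$ indices.
Therefore
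\begin{align}\nonumber
 \Vert D\Vert_F\le\sqrt L\,\Vert d\Vert,\quad
 |L\langle e,d\rangle-\langle E,D\rangle|\le L\rho_N\Vert d\Vert,
\end{align}
where $\rho_N^2$ is the sum of $e(t)^2$ over these $2L$ indices.
Since $\Vert e\Vert^2/N$ converges, $e(N)^2=o(N)$ and so $\rho_N=o(\sqrt N)$.
Together with \eqref{eq:split}, this yields
\begin{align}\nonumber
 |\langle e,d\rangle|\le\left(\sigma\sqrt{n/L}+o(1)\right)\sqrt N\,\Vert d\Vert ,
\end{align}
where the $o(1)$ term does not depend on $d$, $a$ or $b$.
The smallest $\varepsilon_N$ valid in \eqref{eq:noise} thus has $\limsup\varepsilon_N\le\sigma\sqrt{n/L}$.
As $L$ is arbitrary, $\varepsilon_N\to0$.
\end{proof}

\begin{thm}[Strong consistency]\label{thm:main}
Let the system \eqref{eq:model} be identifiable.
With probability one, problem \eqref{eq:ML} has a solution for all large $N$, and every sequence of solutions $(\Theta_N,v_N)$ satisfies $\Theta_N\to\Theta^\circ$.
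More generally, $\Theta_N\to\Theta^\circ$ whenever $\Theta_N\in\Fcal$ has a response $v_N$ with
\begin{align}\label{eq:near}
 \Vert\zeta_m-v_N\Vert^2\le\Vert e_m\Vert^2+o(N).
\end{align}
\end{thm}

\begin{proof}
Solutions of \eqref{eq:ML} satisfy \eqref{eq:near}, because $(\Theta^\circ,y_m)\in\Mcal_N$.
So assume \eqref{eq:near}, drop the index $N$, and put $d=v-y_m$ and $n=p+q$.
Apply $A^\circ$ to \eqref{eq:response}, apply $A$ to $A^\circ y_m=B^\circ y_l$, and subtract:
\begin{align}\label{eq:key}
 A^\circ A\,d(t)=\beta_\Theta\,y_l(t),\qquad n<t\le N .
\end{align}

Since $A^\circ A$ is diagonal and monic, each row of \eqref{eq:key} has the form \eqref{eq:rec}.
Expanding the square in \eqref{eq:near}, where $\zeta_m-v=e_m-d$, and using Lemma~\ref{lem:noise} in each row, we get
\begin{align}\nonumber
 \Vert d\Vert^2\le2\langle e_m,d\rangle+o(N)\le o(\sqrt N)\Vert d\Vert+o(N).
\end{align}
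Hence $\Vert d\Vert=o(\sqrt N)$.

Now take norms over $n<t\le N$ in \eqref{eq:key}.
The left side has norm at most $C(1+\Vert\Theta\Vert_F)\Vert d\Vert$.
For large $N$ the right side has norm at least $c\sqrt N\Vert\beta_\Theta\Vert_F$, since the sample covariance of $y_l(t),\dots,y_l(t-n)$ has a positive definite limit.
The constants $C,c>0$ do not depend on $N$ or $\Theta$.
By \eqref{eq:inj},
\begin{align}\nonumber
 \Vert\Theta-\Theta^\circ\Vert_F\le o(1)\left(1+\Vert\Theta^\circ\Vert_F+\Vert\Theta-\Theta^\circ\Vert_F\right),
\end{align}
and so $\Theta\to\Theta^\circ$.

Finally, the pairs in $\Mcal_N$ with $\Vert\zeta_m-v\Vert\le\Vert e_m\Vert$ form a nonempty closed set on which $v$ is bounded.
If $\Theta$ were unbounded on it for infinitely many $N$, we could choose a divergent sequence satisfying \eqref{eq:near}, which has just been excluded.
The set is therefore compact for large $N$, and the minimum in \eqref{eq:ML} is attained.
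\end{proof}

The slack in \eqref{eq:near} covers approximate minimizers.
It also covers the practice of fitting stationary data with zero initial values when $A^\circ$ is stable.
The response of $\Theta^\circ$ then differs from $y_m$ by a transient of bounded norm, so its cost is $\Vert e_m\Vert^2+O(\sqrt N)$.

\section{An example}\label{sec:example}

Let $m=2$, $l=1$, $q=1$, $r=0$, let $y_l$ be standard Gaussian white noise, and take
\begin{align}\nonumber
 A^\circ=\begin{bmatrix}1+\frac12z^{-1}&0\\0&1-\frac12z^{-1}\end{bmatrix},\qquad
 B^\circ=\begin{bmatrix}1\\1\end{bmatrix}.
\end{align}
The system is stable, and it is identifiable by Theorem~\ref{thm:ident}.
With $\sigma=1$ it meets every hypothesis of \cite[Theorem 5]{CL25}.

Write $1+az^{-1}$ and $b$ for the first row of a candidate.
The first component of $y_m$ has variance $4/3$, so the first bracket of \eqref{eq:Jexp} tends to
\begin{align}\nonumber
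 \log(1+a^2)+\frac{\frac43(a-\frac12)^2+(b-1)^2}{\sigma^2(1+a^2)} .
\end{align}
Its stationary points are given by $b=1$ and
\begin{align}\label{eq:cubic}
 \sigma^2a(1+a^2)+\tfrac43\left(a-\tfrac12\right)\left(1+\tfrac a2\right)=0 .
\end{align}
For $\sigma=1$ this is $3a^3+2a^2+6a-2=0$, whose only real root is $0.292\ldots$

The minimizers of $J_N$ stay bounded, since the logarithm bounds $a$ and the quadratic term then bounds $b$.
As the convergence is uniform on bounded sets, the printed estimate of $a$ tends a.s.\ to $0.292\ldots$, whereas the estimate \eqref{eq:ML} tends to the true value $0.5$.

For small $\sigma$, the root of \eqref{eq:cubic} near the truth is $\frac12-\frac38\sigma^2+O(\sigma^4)$, which is about $0.496$ at $\sigma=0.1$.
The inconsistency is thus compatible with the good fits reported at that noise level in \cite{CL25}.

\section{Conclusion}\label{sec:conclu}

The consistency theorem for low rank ARMAX graphical models fails for the criterion printed in \cite{CL25}, unless $A^\circ=I$.
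It holds for the exact likelihood on the whole feasible space, and follows from the recursion \eqref{eq:key} and a Hankel rank bound.
Like the original statement, the result assumes true data of $y_l$.
It makes no claim about the two-stage procedure in which $y_l$ is itself estimated.

\appendix

\section{Some standard results}\label{apdx}

A zero-mean stationary Gaussian process with a spectral density is ergodic \cite{Maruyama49}.
By Birkhoff's theorem, its sample covariances at each fixed lag converge a.s.\ to the true covariances.
Applied to $(y,e_m)$, this gives \eqref{eq:cov} and \eqref{eq:Jexp}.

Assumption~1 of \cite{CL25} postulates the convergence of the sample covariances of $y_l$, and lists martingale conditions on $e_m$ that Gaussian white noise satisfies automatically.
Given that convergence, Theorem~\ref{thm:main} also holds for any strictly stationary martingale difference $e_m$ that has finite fourth moments and is independent of $y_l$.

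To see this, recall that averages of centered, uncorrelated variables with bounded variances tend to zero a.s.\ \cite[Theorem 5.1.2]{Chung}.
This applies to the entries of $e_m(t+k)e_m(t)'$ for $k\ge1$, and of $y_l(t+k)e_m(t)'$ for every integer $k$.
The sample variance of each component of $e_m$ has a finite limit by Birkhoff's theorem.
That limit takes the place of $\sigma^2$ in the proof of Lemma~\ref{lem:noise}, and nothing else changes.

\begin{thebibliography}{99}

\bibitem{CPL23} W. Cao, G. Picci, and A. Lindquist, Identification of low rank vector processes, Automatica \textbf{151}, 110938 (2023).

\bibitem{CL25} W. Cao and A. Li, ARMAX identification of low rank graphical models, arXiv:2501.09616 (2025).

\bibitem{AY70} M. Aoki and P. C. Yue, On certain convergence questions in system identification, SIAM J. Control \textbf{8}, 239 (1970).

\bibitem{DH76} W. Dunsmuir and E. J. Hannan, Vector linear time series models, Adv. Appl. Probab. \textbf{8}, 339 (1976).

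\bibitem{RC79} J. Rissanen and P. E. Caines, The strong consistency of maximum likelihood estimators for ARMA processes, Ann. Statist. \textbf{7}, 297 (1979).

\bibitem{HDD80} E. J. Hannan, W. T. M. Dunsmuir, and M. Deistler, Estimation of vector ARMAX models, J. Multivariate Anal. \textbf{10}, 275 (1980).

\bibitem{Ljung78} L. Ljung, Convergence analysis of parametric identification methods, IEEE Trans. Autom. Control \textbf{23}, 770 (1978).

\bibitem{Ljung99} L. Ljung, \emph{System Identification: Theory for the User}, 2nd ed. (Prentice Hall, 1999), Chap. 8.

\bibitem{HMA25} A. Hansson, J. V. G. da Mata, and M. S. Andersen, Maximum likelihood estimation for system identification of networks of dynamical systems, arXiv:2506.20628 (2025).

\bibitem{MHA26} J. V. G. da Mata, A. Hansson, and M. S. Andersen, Prediction error method for identification of subnetworks of dynamical systems, arXiv:2610.06554 (2026).

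\bibitem{HS99} C. Heij and W. Scherrer, Consistency of system identification by global total least squares, Automatica \textbf{35}, 993 (1999).

\bibitem{MDVV89} M. Moonen, B. De Moor, L. Vandenberghe, and J. Vandewalle, On- and off-line identification of linear state-space models, Int. J. Control \textbf{49}, 219 (1989).

\bibitem{VD92} M. Verhaegen and P. Dewilde, Subspace model identification, Part 1, Int. J. Control \textbf{56}, 1187 (1992).

\bibitem{BSW11} F. Bunea, Y. She, and M. H. Wegkamp, Optimal selection of reduced rank estimators of high-dimensional matrices, Ann. Statist. \textbf{39}, 1282 (2011).

\bibitem{AASS18} A. Agarwal, M. J. Amjad, D. Shah, and D. Shen, Model agnostic time series analysis via matrix estimation, arXiv:1802.09064 (2018).

\bibitem{Ost24} D. M. Ostrovskii, Near-optimal and tractable estimation under shift-invariance, arXiv:2411.03383 (2024, revised 2026).

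\bibitem{Hannan71} E. J. Hannan, The identification problem for multiple equation systems with moving average errors, Econometrica \textbf{39}, 751 (1971).

\bibitem{Kailath} T. Kailath, \emph{Linear Systems} (Prentice Hall, 1980).

\bibitem{Levin64} M. J. Levin, Estimation of a system pulse transfer function in the presence of noise, IEEE Trans. Autom. Control \textbf{9}, 229 (1964).

\bibitem{Regalia94} P. A. Regalia, An unbiased equation error identifier and reduced-order approximations, IEEE Trans. Signal Process. \textbf{42}, 1397 (1994).

\bibitem{PPB10} H. J. Palanthandalam-Madapusi, T. H. van Pelt, and D. S. Bernstein, Parameter consistency and quadratically constrained errors-in-variables least-squares identification, Int. J. Control \textbf{83}, 862 (2010).

\bibitem{Maruyama49} G. Maruyama, The harmonic analysis of stationary stochastic processes, Mem. Fac. Sci. Kyushu Univ. Ser. A \textbf{4}, 45 (1949).

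\bibitem{Chung} K. L. Chung, \emph{A Course in Probability Theory}, 3rd ed. (Academic Press, 2001).

\end{thebibliography}

\end{document}
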